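\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{\huge On the Relative Entropy as a Sharp Tail Exponent for the
Sample Mean and Variance, with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishiyama and Sason found the smallest relative entropy between two
distributions with given means and variances, and they combined it with the
method of types to bound the probability of an atypical sample mean and
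variance. Their bound has a prefactor $(n+1)^{|\mathcal{X}|-1}$, where $n$ is
the sample size and $\mathcal{X}$ is the alphabet. We show that the prefactor
can be replaced by~1 for one-sided deviations of the mean, and by~2 for
two-sided deviations. The result holds for all independent real random variables
with a common mean and a given bound on their average variance. The one-sided
bound is attained for every sample size and threshold, its exponent cannot be
increased at any point, and it fails for martingale differences. Applications
include an alphabet-free large deviations bound, confidence intervals based on
two sample moments, and the smallest continuous normalization, in terms of the
sum of squares and the variance, that gives a standard sub-Gaussian tail to every
sum of independent centered square-integrable random variables.
\end{abstract}

\section{Introduction}
\label{sec:intro}

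The relative entropy governs the probability that the empirical distribution of
an i.i.d.\ sample falls in a given set. For a sample of finite size $n$, the
method of types gives this exponent at the cost of a prefactor that is polynomial
in $n$, with a degree that grows with the alphabet \cite[Chapter~11]{CT}. The
prefactor is not needed for convex sets \cite{Csiszar}. For other sets, it can be
viewed as the price of not knowing in advance which way the sample will deviate.

Suppose that only the mean $m$ and variance $\sigma^2$ of the source are known,
and that only the sample mean $\overline{X}$ and sample variance
$\widehat{v}(X)$ are observed. Nishiyama and Sason \cite[Theorem~2]{NS} computed
the minimal relative entropy between two distributions with these moments. It is
a binary relative entropy, denoted here by
$\Phi(\overline{X}-m,\widehat{v}(X),\sigma^2)$. For an i.i.d.\ source on a finite
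alphabet $\mathcal{X}\subset\Reals$, the argument in \cite[Section~IV-B]{NS} gives
\begin{align}\label{eq:types}
\prob\bigl[\overline{X}>m,\;
\Phi(\overline{X}-m,\widehat{v}(X),\sigma^2)\ge\tau\bigr]
\le (n+1)^{|\mathcal{X}|-1}\,\ee^{-n\tau}.
\end{align}
The exponent in \eqref{eq:types} does not involve the alphabet, whereas the
prefactor does. This paper asks for the best prefactor that is valid for all
sources. The answer is~1.

Two lines of earlier work are closest to this question. The first concerns the
relative entropy from the empirical distribution to a class of distributions
defined by moments. Agrawal, Juneja and Koolen \cite[Section~3.3]{AJK} proved a
time-uniform bound for this statistic under two moment constraints. Together with
\cite[Theorem~2]{NS}, it gives \eqref{eq:types} for i.i.d.\ real samples with the
prefactor $\ee(n+1)^2$. For a single constraint, namely an upper bound on the
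mean of non-negative variables, Ming, Ramdas, Shen, Wang and Waudby-Smith
\cite[Theorem~3.3]{Ming} recently removed the prefactor altogether, settling
conjectures of Wang--Zhao and Gaffke.

The second line concerns self-normalized sums. The martingale inequalities of
Delyon \cite{Delyon} and of Bercu and Touati \cite{BT} bound the probability that
a sum is large while its sum of squares is below a level that is fixed in
advance. The inequalities of de la Pe\~{n}a and Pang \cite{DP}, and their
refinements in \cite{BDR,BT}, use the observed sum of squares instead, but lose a
constant factor in the exponent. Asymptotically sharp results under additional
moment assumptions appear in \cite{JSW}.

\subsection{Paper Contributions}

Theorem~\ref{thm:main} proves \eqref{eq:types} with prefactor~1 for independent
real random variables whose means are at most $m$ and whose average variance is
at most $\sigma^2$. They need not be bounded or identically distributed, and no
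higher moment is assumed. The bound remains valid if the observations are lowered
by any data-dependent rule. It reduces to Cantelli's inequality for $n=1$, and
it contains the Chernoff--Hoeffding bound for $[0,1]$-valued variables with a
common mean.

Theorem~\ref{thm:opt} shows that equality is attained for every $n$ and $\tau$.
It also shows that $\Phi$ is the largest lower semicontinuous function of the
sample mean and variance that admits such a bound, even when a subexponential
prefactor is allowed. This gives an operational characterization of the
quantity in \cite[Theorem~2]{NS}. Proposition~\ref{prop:mart} shows that
independence cannot be relaxed to the martingale property.

Three applications follow. Corollary~\ref{cor:types} removes the alphabet from
the large deviations bound in \cite{NS}. Theorem~\ref{thm:sn} finds the optimal
sub-Gaussian normalization of independent centered sums in terms of their sum of
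squares and variance; it involves the ratio of the generators of the chi-squared
divergence and the relative entropy. Corollary~\ref{cor:ci} gives confidence
intervals centered at the sample mean when a variance bound is known.

The proof attaches a quadratic test function to every point of the level curve
$\{\Phi=\tau\}$. Each function alone gives the bound $\ee^{-n\tau}$ for a part
of the event, by Markov's inequality, and the difficulty is to take the union of
these parts at no cost. To this end we adapt the first-passage argument of
\cite{Ming}, which goes back to the demimartingale inequalities of Newman and
Wright \cite{NW}. In \cite{Ming} the test functions lie on a line segment. Here
they lie on a curve, and they are not monotone. Our main step is to show that,
after a truncation and a renormalization that depends on the source, they tilt
every admissible source into a stochastically increasing family.

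\subsection{Paper Organization}

Section~\ref{sec:prelim} defines $\Phi$ and collects its properties.
Section~\ref{sec:main} states the tail bound and its optimality, and
Section~\ref{sec:appl} gives the applications. The longer proofs are in
Section~\ref{sec:proofs}.

\section{Preliminaries and Notation}
\label{sec:prelim}

Logarithms are natural, $0\log0:=0$, and $x_+:=\max\{x,0\}$. The binary relative
entropy is
\begin{align}
d(r\|s):=r\log\frac{r}{s}+(1-r)\log\frac{1-r}{1-s},
\qquad r\in[0,1],\; s\in(0,1).
\end{align}
The sample mean and variance of $x=(x_1,\ldots,x_n)\in\Reals^n$ are
\begin{align}
\overline{x}:=\frac1n\sum_{i=1}^n x_i,\qquad
\widehat{v}(x):=\frac1n\sum_{i=1}^n(x_i-\overline{x})^2.
\end{align}

\begin{definition}
For $a\in\Reals$, $v\ge0$ and $\sigma>0$, let
\begin{align}\label{eq:Phi}
\Phi(a,v,\sigma^2):=\int_0^1
\frac{\lambda a^2\,\dd\lambda}{(1-\lambda)v+\lambda\sigma^2+\lambda(1-\lambda)a^2}.
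\end{align}
\end{definition}

This integral arises in \cite{NS} by writing the relative entropy $D(P\|Q)$ as an
integral of chi-squared divergences, and bounding each of them by the
Hammersley--Chapman--Robbins inequality. By \cite[Theorem~2]{NS}, if $a\ne0$,
then $\Phi(a,v,\sigma^2)$ is the minimum of $D(P\|Q)$ over all $P$ and $Q$ on
$\Reals$ whose means differ by $a$ and whose variances are $v$ and $\sigma^2$,
respectively. We only need the following closed form from that theorem.

\begin{lemma}[\cite{NS}]\label{lem:closed}
For $a>0$, $v\ge0$ and $\sigma>0$, let
\begin{align}\label{eq:hrs}
h:=\sqrt{4v+\frac{(a^2+\sigma^2-v)^2}{a^2}},\qquad
r:=\frac12+\frac{a^2+\sigma^2-v}{2ah},\qquad s:=r-\frac ah.
\end{align}
Then $0<s<r\le1$,
\begin{align}\label{eq:match}
a=h(r-s),\qquad v=h^2r(1-r),\qquad \sigma^2=h^2s(1-s),
\end{align}
and $\Phi(a,v,\sigma^2)=d(r\|s)$.
\end{lemma}
\begin{IEEEproof}
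Substitution gives \eqref{eq:match}, which implies $0<s<r\le1$. With
$u:=r-\lambda(r-s)$, the denominator in \eqref{eq:Phi} equals $h^2u(1-u)$. Hence
$\Phi=\int_s^r\frac{r-u}{u(1-u)}\,\dd u=d(r\|s)$.
\end{IEEEproof}

By \eqref{eq:Phi}, the function $\Phi$ is even in $a$, non-increasing in $v$ and
$\sigma^2$, and unchanged when $(a,v,\sigma^2)$ is replaced by
$(ta,t^2v,t^2\sigma^2)$ with $t>0$. As a function of $a\in[0,\infty)$, it
increases continuously and strictly from $0$ to $\infty$. Furthermore,
\begin{align}\label{eq:simple}
\Phi(a,0,\sigma^2)=\log\Bigl(1+\frac{a^2}{\sigma^2}\Bigr),\qquad
\Phi(a,v,\sigma^2)\ge\frac{3a^2}{2v+4\sigma^2+a^2},
\end{align}
where the inequality is Jensen's inequality for $t\mapsto1/t$ and the probability
density $2\lambda$ on $[0,1]$.

\section{A Tail Bound for the Sample Mean and Variance}
\label{sec:main}

\subsection{The Inequality}

\begin{theorem}\label{thm:main}
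Let $m\in\Reals$ and $\sigma,\tau>0$. Let $X=(X_1,\ldots,X_n)$ have independent
square-integrable real coordinates with
\begin{align}\label{eq:assume}
\E[X_i]\le m\quad(1\le i\le n),\qquad \frac1n\sum_{i=1}^n\Var(X_i)\le\sigma^2.
\end{align}
\begin{enumerate}[a)]
\item The following bound holds:
\begin{align}\label{eq:main}
\prob\bigl[\overline{X}>m,\;
\Phi(\overline{X}-m,\widehat{v}(X),\sigma^2)\ge\tau\bigr]\le\ee^{-n\tau}.
\end{align}
\item Inequality \eqref{eq:main} also holds with $X$ replaced by any random
vector $Z$, defined on the same probability space, such that $Z_i\le X_i$ for all
$i$. The coordinates of $Z$ need not be independent.
\item If $\E[X_i]=m$ for all $i$, then
\begin{align}\label{eq:two}
\prob\bigl[\Phi(\overline{X}-m,\widehat{v}(X),\sigma^2)\ge\tau\bigr]
\le2\ee^{-n\tau}.
\end{align}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{proof:main}.
\end{IEEEproof}

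\begin{remark}
For $n=1$, the sample variance is zero. By \eqref{eq:simple}, inequality
\eqref{eq:main} is then Cantelli's inequality \cite{Cantelli}:
$\prob[X_1\ge m+a]\le\sigma^2/(\sigma^2+a^2)$ for $a>0$.
\end{remark}

\begin{remark}
Let the $X_i$ take values in $[0,1]$ and have mean $m\in(0,1)$. We may take
$\sigma^2=m(1-m)$, and $\widehat{v}(X)\le\overline{X}(1-\overline{X})$. The
monotonicity of $\Phi$ in $v$ gives
$\Phi(\overline{X}-m,\widehat{v}(X),\sigma^2)\ge d(\overline{X}\|m)$. Thus
\eqref{eq:main} implies the Chernoff--Hoeffding bound
\cite[Theorem~1]{Hoeffding} for a common mean, and it gives the same probability
bound for an event that also takes the sample variance into account.
\end{remark}

\begin{remark}
The statistic in Theorem~\ref{thm:main} uses two sample moments. No claim is made
about the larger statistic of \cite{AJK}, which depends on the whole empirical
distribution.
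\end{remark}

\subsection{Optimality}

The next result shows that neither the prefactors nor the exponent can be
improved, even for i.i.d.\ sources that take two values.

\begin{theorem}\label{thm:opt}
Fix $m\in\Reals$ and $\sigma>0$. Let $\mathscr{Q}$ be the set of two-point
distributions with mean $m$ and variance $\sigma^2$.
\begin{enumerate}[a)]
\item For every $\tau>0$, there is $Q\in\mathscr{Q}$ such that an i.i.d.\ sample
from $Q$ gives equality in \eqref{eq:main} for all $n$.
\item For $\tau=\log2$, the symmetric member of $\mathscr{Q}$ gives equality in
\eqref{eq:two} for all $n$.
\item Let $\Psi\colon(0,\infty)\times[0,\infty)\to\Reals$ be lower
semicontinuous. Suppose that, for every $Q\in\mathscr{Q}$ and $\tau>0$, i.i.d.\
samples from $Q$ satisfy
\begin{align}\label{eq:Psi}
\limsup_{n\to\infty}\frac1n\log\prob\bigl[\overline{X}>m,\;
\Psi(\overline{X}-m,\widehat{v}(X))\ge\tau\bigr]\le-\tau.
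\end{align}
Then $\Psi(a,v)\le\Phi(a,v,\sigma^2)$ for all $a>0$ and $v\ge0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{proof:opt}.
\end{IEEEproof}

Many exponential inequalities for independent sums extend to martingales without
a change. The following example, modeled on \cite[Example~3.4]{Ming}, shows that
\eqref{eq:main} does not.

\begin{proposition}\label{prop:mart}
There is a martingale difference sequence $(X_1,X_2)$ with unit conditional
variances that violates \eqref{eq:main} for $m=0$, $\sigma=1$ and $\tau=\log2$.
\end{proposition}
\begin{IEEEproof}
Let $X_1$ be uniform on $\{-1,1\}$. Given $X_1=1$, let $X_2$ be uniform on
$\{-1,1\}$. Given $X_1=-1$, let $X_2$ equal $11$ with probability $\frac1{122}$,
and $-\frac1{11}$ otherwise. The samples $(1,1)$ and $(-1,11)$ have positive
means, and by \eqref{eq:simple} they give $\Phi(1,0,1)=\log2$ and
$\Phi(5,36,1)\ge\frac{75}{101}>\log2$. Their total probability is
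$\frac14+\frac1{244}>\ee^{-2\tau}$.
\end{IEEEproof}

\section{Applications}
\label{sec:appl}

\subsection{Large Deviations without an Alphabet}

Let $\widehat{P}_X$ denote the empirical distribution of $X$, and let $m_P$ and
$\sigma_P^2$ denote the mean and variance of a distribution $P$.

\begin{corollary}\label{cor:types}
Let $X_1,\ldots,X_n$ be i.i.d.\ with any distribution $Q$ on $\Reals$ such that
$0<\sigma_Q^2<\infty$. Let $\mathscr{P}$ be a non-empty measurable set of
distributions with finite variances, and let
\begin{align}
d^\ast:=\inf_{P\in\mathscr{P}}\Phi(m_P-m_Q,\sigma_P^2,\sigma_Q^2).
\end{align}
Then $\prob[\widehat{P}_X\in\mathscr{P}]\le2\ee^{-nd^\ast}$. The factor 2 can be
omitted if $m_P>m_Q$ for all $P\in\mathscr{P}$.
\end{corollary}
\begin{IEEEproof}
If $d^\ast>0$, apply Theorem~\ref{thm:main} with $\tau=d^\ast$. Otherwise the
claim is trivial.
\end{IEEEproof}

The set $\mathscr{P}$ need not be convex. In the one-sided case, the probability
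is at most $\varepsilon$ once $n\ge\frac1{d^\ast}\log\frac1\varepsilon$. This
replaces the alphabet-dependent Lambert $W$ expression in
\cite[Proposition~2]{NS}.

\begin{example}
In \cite[Example~2]{NS}, $m_Q=40$, $\sigma_Q^2=20$ and $\varepsilon=10^{-10}$,
and $\mathscr{P}$ is defined by $m_P\in[43,47]$ and $\sigma_P^2\in[18,22]$. By
monotonicity and Lemma~\ref{lem:closed},
$d^\ast=\Phi(3,22,20)=d\bigl(\frac{18}{29}\|\frac9{29}\bigr)\approx0.2035$. The
sample sizes obtained there are $138$ for a binary alphabet and $4170$ for an
alphabet of size $100$. By Corollary~\ref{cor:types}, $114$ samples suffice for
every source on $\Reals$ with these two moments. They also suffice for the larger
set of all $P$ with $m_P>40$ and $\Phi(m_P-40,\sigma_P^2,20)\ge d^\ast$.
\end{example}

\subsection{Self-Normalized Sums}

For centered square-integrable random variables $X_1,\ldots,X_n$, let
\begin{align}
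S_n:=\sum_{i=1}^nX_i,\qquad V_n:=\sum_{i=1}^nX_i^2,\qquad B_n:=\E[V_n].
\end{align}
Define $\nu\colon[0,\infty)\to(0,\infty)$ by
\begin{align}\label{eq:nu}
\nu(t):=\biggl(\int_0^1\frac{2\lambda\,\dd\lambda}{(1-\lambda)t+\lambda}\biggr)^{-1}
=\frac{(t-1)^2}{2(t\log t-t+1)},
\end{align}
where the last expression is read as $1$ at $t=1$.

\begin{theorem}\label{thm:sn}
The function $\nu$ has the following properties.
\begin{enumerate}[a)]
\item If $X_1,\ldots,X_n$ are independent and centered with $0<B_n<\infty$, then
for all $x>0$
\begin{align}\label{eq:sn}
\prob\Bigl[S_n\ge x\sqrt{B_n\,\nu(V_n/B_n)}\,\Bigr]\le\ee^{-x^2/2}.
\end{align}
In particular,
\begin{align}\label{eq:sn3}
\prob\Bigl[S_n\ge x\sqrt{\tfrac13V_n+\tfrac23B_n}\,\Bigr]\le\ee^{-x^2/2}.
\end{align}
\item Let $N\colon[0,\infty)\to(0,\infty)$ be continuous and let $K<\infty$.
Suppose that \eqref{eq:sn} holds with $N$ in place of $\nu$ and $K\ee^{-x^2/2}$
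on the right side, for all $n$, all $x>0$, and all centered i.i.d.\ variables of
unit variance. Then $N\ge\nu$ everywhere.
\item Among the normalizations $\beta V_n+(1-\beta)B_n$ with $\beta\in[0,1)$, only
$\beta=\frac13$ gives a universal bound of the form $K\ee^{-x^2/2}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{proof:sn}.
\end{IEEEproof}

\begin{remark}
The weights $\frac13$ and $\frac23$ come from Delyon's martingale inequality
\cite{Delyon} (see \cite[(1.3)]{BT}). For independent variables, it states that
\begin{align}
\prob\bigl[|S_n|\ge x\sqrt y,\;\tfrac13V_n+\tfrac23B_n\le y\bigr]\le2\ee^{-x^2/2}
\end{align}
for each fixed $y>0$. Inequality \eqref{eq:sn3}, applied to $X$ and $-X$, shows
that $y$ may be replaced by the observed value at no cost. For comparison, the
bound with a random normalization in \cite[(3.64)]{BDR} (see
\cite[Remark~2.5]{BT}) specializes to
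\begin{align}
\prob\Bigl[|S_n|\ge x\sqrt{\tfrac12V_n+\tfrac52B_n}\,\Bigr]
\le\bigl(\tfrac23\bigr)^{1/3}x^{-2/3}\ee^{-x^2/2}.
\end{align}
At $V_n=B_n$, its exponent is one third of that in \eqref{eq:sn3}. These earlier
bounds have the advantage of applying to martingales.
\end{remark}

\subsection{Confidence Intervals from Two Sample Moments}

\begin{corollary}\label{cor:ci}
Let $X_1,\ldots,X_n$ be independent, with an unknown common mean $m$ and average
variance at most a known $\sigma^2>0$. For $\alpha\in(0,1)$, let
$\tau:=\frac1n\log\frac2\alpha$, and let $\rho(v)$ be the positive solution of
$\Phi(\rho,v,\sigma^2)=\tau$. Then
\begin{align}
\prob\bigl[\,|\overline{X}-m|<\rho(\widehat{v}(X))\bigr]\ge1-\alpha.
\end{align}
If $\tau<3$, then $\rho(v)^2\le2\tau(v+2\sigma^2)/(3-\tau)$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from \eqref{eq:two} and the monotonicity of $\Phi$ in
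$|a|$. The second follows from \eqref{eq:simple}.
\end{IEEEproof}

For i.i.d.\ variables of variance $\sigma^2$ and fixed $\alpha$, this bound on the
half-width is almost surely asymptotic to $\sigma\sqrt{2\log(2/\alpha)/n}$. That
is the first-order width of Catoni's interval \cite{Catoni}, which is built on an
$M$-estimator. Here it is obtained from the two running sums $\sum_iX_i$ and
$\sum_iX_i^2$. The width is random, and it grows when the sample contains
outliers. For a lower confidence bound, Item~b) of Theorem~\ref{thm:main} allows
large observations to be clipped at a level chosen after seeing the data.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

The proof uses four lemmas. Lemma~\ref{lem:scalar} gives the scalar inequalities
that we need, Lemma~\ref{lem:test} constructs the test functions, and
Lemma~\ref{lem:mono} shows that two of their parameters are monotone along a
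level curve. Lemma~\ref{lem:max} turns this monotonicity into a maximal
inequality.

For $\ell>0$, define
\begin{align}\label{eq:defs}
\begin{split}
&A_1:=\frac{\ell}{1-\ee^{-\ell}},\qquad A_0:=\frac{\ell}{\ee^\ell-1},\qquad
p:=A_1-1,\qquad q:=1-A_0,\\
&\delta:=p-q,\qquad w:=1-A_0A_1,\qquad C:=A_1q-A_0p,\\
&J_0:=\ell q-2A_0p^2,\qquad J_1:=\ell p-2A_1q^2.
\end{split}
\end{align}
Since $A_1-A_0=\ell$, direct expansion gives
\begin{align}\label{eq:ids}
p+q=\ell,\qquad w+\delta=pq,\qquad A_1q=p+w,\qquad A_0p=q-w.
\end{align}
Consequently,
\begin{align}\label{eq:ids2}
A_1q+A_0p=\ell,\qquad C=\delta+2w,\qquad J_0=2pw-q\delta,\qquad J_1=p\delta-2qw.
\end{align}
With a prime denoting differentiation in $\ell$, we also have
\begin{align}\label{eq:der}
A_1'=p'=\frac{A_1q}{\ell},\qquad -A_0'=q'=\frac{A_0p}{\ell}.
\end{align}

\begin{lemma}\label{lem:scalar}
For all $\ell>0$, the numbers $p,q,\delta,w,C,J_0,J_1$ are positive, and
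$wJ_1\le pqJ_0$.
\end{lemma}
\begin{IEEEproof}
The inequality $\ee^t>1+t$ for $t\ne0$ gives $p,q>0$. Moreover,
$\delta=\ell\coth(\ell/2)-2>0$ and $w=1-(\ell/2)^2/\sinh^2(\ell/2)>0$, so $C>0$.
The functions
\begin{align}
\zeta_0(\ell):=\int_0^1(1-u)\ee^{\ell u}\,\dd u=\frac{q}{\ell A_0},\qquad
\zeta_1(\ell):=\int_0^1u\,\ee^{\ell u}\,\dd u=\frac{p}{\ell A_0}
\end{align}
are Laplace transforms of positive measures, so they are log-convex. By
\eqref{eq:ids} and \eqref{eq:der},
\begin{align}
(\log\zeta_0)'=\frac{p/q-1}{\ell},\qquad
(\log\zeta_1)'=1+\frac{q/p-1}{\ell},\qquad
\Bigl(\frac pq\Bigr)'=\frac{A_1q^2-A_0p^2}{\ell q^2}=\frac{w}{q^2}.
\end{align}
Differentiating again gives
\begin{align}
0\le(\log\zeta_0)''=\frac{\ell w-q\delta}{(q\ell)^2},\qquad
0\le(\log\zeta_1)''=\frac{p\delta-\ell w}{(p\ell)^2}.
\end{align}
Thus $q\delta\le\ell w\le p\delta$, and \eqref{eq:ids2} yields
\begin{align}
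J_0\ge2pw-\ell w=\delta w>0,\qquad J_1\ge\ell w-2qw=\delta w>0.
\end{align}
Finally, $J_0+J_1=\delta(\delta+2w)$. Hence $J_1\le\delta(\delta+w)=pq\delta$,
and $wJ_1\le pq\,\delta w\le pqJ_0$.
\end{IEEEproof}

\medskip
Fix $\tau>0$. For $s\in(0,\ee^{-\tau})$, the function $d(\cdot\|s)$ increases
strictly on $[s,1]$ from $0$ to $\log\frac1s>\tau$. Let $r=r(s)\in(s,1)$ be the
solution of $d(r\|s)=\tau$, and set
\begin{align}
L_1:=\frac rs,\quad L_0:=\frac{1-r}{1-s},\quad \ell:=\log\frac{L_1}{L_0}>0,\quad
\Lambda:=\frac{L_1-L_0}{\ell},\quad M:=\frac{L_0L_1}{\Lambda}.
\end{align}
From now on, the quantities in \eqref{eq:defs} are evaluated at this $\ell$. Then
\begin{align}
L_1=\Lambda A_1,\qquad L_0=\Lambda A_0,\qquad M=\Lambda A_0A_1=L_0A_1=L_1A_0.
\end{align}
Consider the quadratic polynomial
\begin{align}\label{eq:G}
G(y):=L_0(1-y)^2+2My(1-y)+L_1y^2=\eta+c\,(y-y_0)^2.
\end{align}
Completing the square gives
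\begin{align}\label{eq:square}
c=\Lambda C>0,\qquad y_0=-\frac{A_0p}{C}<0,\qquad 1-y_0=\frac{A_1q}{C},\qquad
\eta=\frac{\Lambda A_0A_1w}{C}>0.
\end{align}
Our test function is the following truncated version of $G$:
\begin{align}\label{eq:psi}
\psi_s(x):=\eta+b\,(x+\theta)_+^2,\qquad
b:=c\,s(1-s),\qquad\theta:=\frac{s-y_0}{\sqrt{s(1-s)}}.
\end{align}
The next lemma is a Hermite-type inequality, in the spirit of those in
\cite[Proposition~12]{Delyon} and \cite[Lemma~A.1]{BT}, with two prescribed
points of contact.

\begin{lemma}\label{lem:test}
The parameters in \eqref{eq:psi} satisfy $\eta+b(1+\theta^2)=1$. For all
$x\in\Reals$, with $y:=s+x\sqrt{s(1-s)}$,
\begin{align}\label{eq:minor}
\log\psi_s(x)\ge g(y):=\log L_0+\ell y+\delta\,y(1-y).
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $Y\sim\mathrm{Bernoulli}(s)$. The two expressions in \eqref{eq:G} give,
respectively, $\E[G(Y)]=(1-s)L_0+sL_1=1$ and $\E[G(Y)]=\eta+b(1+\theta^2)$.

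Let $H:=\log G-g$, so that $H(0)=H(1)=0$. With derivatives now taken in $y$,
\begin{align}
\frac{G'(0)}{G(0)}=\frac{2(M-L_0)}{L_0}=2p=g'(0),\qquad
\frac{G'(1)}{G(1)}=\frac{2(L_1-M)}{L_1}=2q=g'(1).
\end{align}
Hence $H'$ vanishes at $0$ and $1$, and by Rolle's theorem also at some
$\xi\in(0,1)$. Since $GH'=G'-g'G$ is a cubic polynomial with leading coefficient
$2\delta c>0$,
\begin{align}
H'(y)=\frac{2\delta c\;y(y-\xi)(y-1)}{G(y)}.
\end{align}
It follows that $H$ attains its minimum at $0$ and $1$, so $\log G\ge g$ on
$\Reals$. For $y\ge y_0$ we have $\psi_s(x)=G(y)$, which gives \eqref{eq:minor}.
For $y<y_0$ we have $\psi_s(x)=G(y_0)$. As $g$ is increasing on $(-\infty,0]$, we
get $g(y)\le g(y_0)\le\log G(y_0)$ in this case.
\end{IEEEproof}

\begin{lemma}\label{lem:mono}
The parameters $\eta$, $b$ and $\theta$ are smooth functions of
$s\in(0,\ee^{-\tau})$. Moreover, $b$ is increasing and $\eta/(1-b)$ is
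non-increasing.
\end{lemma}
\begin{IEEEproof}
A dot denotes differentiation in $s$ along the curve $d(r\|s)=\tau$. The partial
derivatives of $d(r\|s)$ in $r$ and $s$ are $\ell$ and $-(L_1-L_0)$. By the
implicit function theorem, $r(s)$ is smooth and $\dot r=\Lambda$. Therefore,
\begin{align}\label{eq:Ldot}
\dot L_1=\frac{\Lambda-L_1}{s}=-\frac{\Lambda p}{s},\qquad
\dot L_0=\frac{L_0-\Lambda}{1-s}=-\frac{\Lambda q}{1-s}.
\end{align}
Regard $M=L_0A_1$ as a function of $(L_0,L_1)$, where $\ell=\log(L_1/L_0)$. By
\eqref{eq:der}, $\partial M/\partial L_0=A_1p/\ell$ and
$\partial M/\partial L_1=A_0q/\ell$. Hence
\begin{align}\label{eq:Mdot}
\dot M=-\frac{\Lambda pq}{\ell}\Bigl(\frac{A_1}{1-s}+\frac{A_0}{s}\Bigr).
\end{align}
Since $b=s(1-s)(L_0+L_1-2M)$, equations \eqref{eq:Ldot} and \eqref{eq:Mdot} give
\begin{align}
\frac{\dot b}{\Lambda}
&=s\Bigl(-C-q+\frac{2A_1pq}{\ell}\Bigr)
+(1-s)\Bigl(C-p+\frac{2A_0pq}{\ell}\Bigr)\\
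&=\frac{sJ_1+(1-s)J_0}{\ell},\label{eq:bdot}
\end{align}
where \eqref{eq:bdot} uses $-C=\ell-2A_1q$ in the first bracket, $C=\ell-2A_0p$
in the second, and $p+q=\ell$ in both. Thus $\dot b>0$ by
Lemma~\ref{lem:scalar}.

Next, $\eta=G(y_0)$ and $G'(y_0)=0$, so
\begin{align}
-\dot\eta&=-\dot L_0(1-y_0)^2-2\dot M\,y_0(1-y_0)-\dot L_1y_0^2\\
&=\frac{\Lambda}{\ell}
\biggl(\frac{(1-y_0)^2}{1-s}\,J_0+\frac{y_0^2}{s}\,J_1\biggr)\label{eq:etadot}\\
&\ge\frac{\Lambda}{\ell}\cdot\frac{J_0}{1-s}.\label{eq:etalow}
\end{align}
Here \eqref{eq:etadot} follows by substituting \eqref{eq:square},
\eqref{eq:Ldot} and \eqref{eq:Mdot}, and collecting the terms in $\frac1{1-s}$
and $\frac1s$. Inequality \eqref{eq:etalow} holds because $y_0<0$ and
$J_0,J_1>0$. By Lemma~\ref{lem:test}, $1-b=\eta+c(s-y_0)^2$. Therefore, by
\eqref{eq:square} and the arithmetic--geometric mean inequality,
\begin{align}\label{eq:ratio}
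\frac{1-b}{\eta}=1+\frac{\bigl(sA_1q+(1-s)A_0p\bigr)^2}{A_0A_1w}
\ge1+\frac{4s(1-s)pq}{w}.
\end{align}
Multiplying \eqref{eq:etalow} by \eqref{eq:ratio}, and using
Lemma~\ref{lem:scalar}, gives
\begin{align}
-\dot\eta\,\frac{1-b}{\eta}
\ge\frac{\Lambda}{\ell}\Bigl(\frac{J_0}{1-s}+\frac{4s\,pqJ_0}{w}\Bigr)
\ge\frac{\Lambda}{\ell}\bigl((1-s)J_0+sJ_1\bigr)=\dot b.
\end{align}
This says that the derivative of $\log\frac{\eta}{1-b}$ is non-positive.
\end{IEEEproof}

\medskip
The proof of the last lemma combines the classical single-crossing criterion for
the stochastic order (cf.\ \cite{KN}) with the first-passage argument of
\cite[Section~2]{Ming}.

\begin{lemma}\label{lem:max}
Let $X_1,\ldots,X_n$ be independent and centered, with variances $\sigma_i^2$
such that $\sum_i\sigma_i^2\le n$. For $k=1,\ldots,K$, let
$\varphi_k(x):=\eta_k+b_k(x+\theta_k)_+^2$, where $\eta_k,b_k>0$ and
$\eta_k+b_k(1+\theta_k^2)=1$. Suppose that $b_k$ is non-decreasing and
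$\eta_k/(1-b_k)$ is non-increasing in $k$. Then, for all $T>0$,
\begin{align}
\prob\biggl[\max_{1\le k\le K}\prod_{i=1}^n\varphi_k(X_i)>T\biggr]\le\frac1T.
\end{align}
\end{lemma}
\begin{IEEEproof}
{\em Step 1: Renormalization.} Let $Q_i$ be the law of $X_i$, and let
$\gamma_{ik}:=1-b_k+b_k\sigma_i^2>0$. By the arithmetic--geometric mean
inequality, $\prod_i\gamma_{ik}\le1$. Also,
\begin{align}
\E[\varphi_k(X_i)]\le\eta_k+b_k(\sigma_i^2+\theta_k^2)=\gamma_{ik}.
\end{align}
The map $t\mapsto\E[(X_i+t)_+^2]$ is continuous and tends to infinity as
$t\to\infty$. Hence there is $\theta_{ik}\ge\theta_k$ such that
\begin{align}
f_{ik}(x):=\frac{\eta_k+b_k(x+\theta_{ik})_+^2}{\gamma_{ik}}
\end{align}
is a probability density with respect to $Q_i$. The function
$F_k(x):=\prod_if_{ik}(x_i)$ is non-decreasing in each coordinate, and
$F_k(x)\ge\prod_i\varphi_k(x_i)$.

{\em Step 2: Stochastic ordering.} Fix $i$, and write $f_{ik}=\epsilon_k+z_k^2$,
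where $z_k(x):=\kappa_k(x+\theta_{ik})_+$, $\kappa_k>0$, and
\begin{align}
\epsilon_k=\frac{\eta_k}{1-b_k}\cdot\frac{1}{1+\sigma_i^2b_k/(1-b_k)},\qquad
\kappa_k^2=\frac{1}{1/b_k-1+\sigma_i^2}.
\end{align}
The assumptions give $\epsilon_{k+1}\le\epsilon_k$ and
$\kappa_{k+1}\ge\kappa_k$. Suppose that $f_{i,k+1}(x)>f_{ik}(x)$ at some point
$x$. Then $z_{k+1}(x)>z_k(x)\ge0$. On $[x,\infty)$, the function $z_{k+1}$ has
slope $\kappa_{k+1}$, while the slope of $z_k$ lies in $[0,\kappa_k]$. Both
$z_{k+1}-z_k$ and $z_{k+1}+z_k$ are therefore positive and non-decreasing there,
so $f_{i,k+1}>f_{ik}$ on all of $[x,\infty)$.

Consequently, for each $t\in\Reals$, either $f_{i,k+1}>f_{ik}$ on $(t,\infty)$,
or $f_{i,k+1}\le f_{ik}$ on $(-\infty,t]$. Both densities integrate to~1, so in
either case
\begin{align}
\int_{(t,\infty)}f_{ik}\,\dd Q_i\le\int_{(t,\infty)}f_{i,k+1}\,\dd Q_i.
\end{align}
Let $\mu:=Q_1\otimes\cdots\otimes Q_n$, and define the product probability
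measures $\mu_k$ by $\dd\mu_k:=F_k\,\dd\mu$. Coupling the coordinates through
their quantile functions shows that
\begin{align}\label{eq:order}
\mu_k(U)\le\mu_{k+1}(U)
\end{align}
for every Borel set $U\subseteq\Reals^n$ whose indicator is non-decreasing in
each coordinate.

{\em Step 3: First passage.} Let $U_k:=\{x:\max_{j\le k}F_j(x)>T\}$. These sets
are nested, and \eqref{eq:order} applies to each of them. We have
$T\mu(U_1)\le\mu_1(U_1)$. For $k\ge2$, since $F_k>T$ on $U_k\setminus U_{k-1}$,
\begin{align}
T\mu(U_k\setminus U_{k-1})\le\mu_k(U_k)-\mu_k(U_{k-1})
\le\mu_k(U_k)-\mu_{k-1}(U_{k-1}).
\end{align}
Summing over $k$ gives $T\mu(U_K)\le\mu_K(U_K)\le1$. The lemma follows from
Step~1.
\end{IEEEproof}

\medskip
We now prove Item~b) of Theorem~\ref{thm:main}, which contains Item~a). After an
affine change of variable, we may assume that $m=0$ and $\sigma=1$. Replacing
$X_i$ by $X_i-\E[X_i]\ge X_i$ preserves the variances and the inequalities
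$Z_i\le X_i$, so we may also assume that the $X_i$ are centered.

By Lemmas~\ref{lem:test} and~\ref{lem:mono}, Lemma~\ref{lem:max} applies to any
finite subfamily of $\{\psi_s\}$, listed in increasing order of $s$. Since
$\psi_s(x)$ is continuous in $s$, a supremum over $s$ may be restricted to
rational values. Exhausting these values by finite sets gives
\begin{align}\label{eq:sup}
\prob\biggl[\sup_{0<s<\ee^{-\tau}}\prod_{i=1}^n\psi_s(X_i)>\ee^{n\tau}\biggr]
\le\ee^{-n\tau}.
\end{align}

Consider an outcome for which $\overline{Z}>0$ and
$\Phi(\overline{Z},\widehat{v}(Z),1)>\tau$. Let $(h,\widehat r,s)$ be the triple
that Lemma~\ref{lem:closed} assigns to $(\overline{Z},\widehat{v}(Z),1)$. Then
$\log\frac1s\ge d(\widehat r\|s)>\tau$, so $s<\ee^{-\tau}$ and
$r:=r(s)<\widehat r$. By \eqref{eq:match}, $1/h=\sqrt{s(1-s)}$, and the numbers
$y_i:=s+Z_i/h$ have sample mean $\widehat r$ and sample variance
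$\widehat r(1-\widehat r)$. In particular, $\sum_iy_i(1-y_i)=0$. Since $\psi_s$
is non-decreasing, \eqref{eq:minor} gives
\begin{align}
\frac1n\sum_{i=1}^n\log\psi_s(X_i)
&\ge\frac1n\sum_{i=1}^n\log\psi_s(Z_i)
\ge\frac1n\sum_{i=1}^ng(y_i)\\
&=\log L_0+\ell\,\widehat r
=d(r\|s)+\ell\,(\widehat r-r)>\tau.
\end{align}
The outcome thus belongs to the event in \eqref{eq:sup}, which proves that
\begin{align}
\prob\bigl[\overline{Z}>0,\;\Phi(\overline{Z},\widehat{v}(Z),1)>\tau\bigr]
\le\ee^{-n\tau},\qquad\tau>0.
\end{align}
Applying this with $\tau'\uparrow\tau$ in place of $\tau$ gives Item~b). Item~c)
follows by applying Item~a) to $X$ and to $-X$, because $\Phi$ is even in its
first argument and vanishes when that argument is zero.

\subsection{Proof of Theorem~\ref{thm:opt}}
\label{proof:opt}

For $s\in(0,1)$, let $h:=\sigma/\sqrt{s(1-s)}$ and $X_i:=m+h(Y_i-s)$, where the
$Y_i$ are i.i.d.\ $\mathrm{Bernoulli}(s)$. The law of $X_i$ belongs to
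$\mathscr{Q}$.

For Item~a), take $s=\ee^{-\tau}$. With probability $\ee^{-n\tau}$, all the $Y_i$
equal~1. In that case $\overline{X}-m=\sigma\sqrt{(1-s)/s}$ and
$\widehat{v}(X)=0$, so $\Phi=\tau$ by \eqref{eq:simple}. The left side of
\eqref{eq:main} is therefore at least $\ee^{-n\tau}$, and Theorem~\ref{thm:main}
gives equality. For Item~b), take $s=\frac12$ and use both constant samples.

For Item~c), suppose that $\Psi(a,v)>\tau>\Phi(a,v,\sigma^2)$ for some $a>0$,
$v\ge0$ and $\tau$. Take $(h,r,s)$ from Lemma~\ref{lem:closed}, and let
$r_n:=\lfloor nr\rfloor/n$. On the event $\{\overline{Y}=r_n\}$,
\begin{align}
\bigl(\overline{X}-m,\,\widehat{v}(X)\bigr)=\bigl(h(r_n-s),\,h^2r_n(1-r_n)\bigr),
\end{align}
and the right side converges to $(a,v)$ by \eqref{eq:match}. By lower
semicontinuity, this event is contained in the event in \eqref{eq:Psi} for all
large $n$. Its probability is at least $(n+1)^{-1}\ee^{-nd(r_n\|s)}$
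\cite[Theorem~11.1.4]{CT}. The left side of \eqref{eq:Psi} is then at least
$-d(r\|s)=-\Phi(a,v,\sigma^2)>-\tau$, which is a contradiction.

\subsection{Proof of Theorem~\ref{thm:sn}}
\label{proof:sn}

For Item~a), let $\sigma^2:=B_n/n$, $a:=S_n/n$ and $v:=\widehat{v}(X)$, so that
$v+a^2=V_n/n$. The denominator in \eqref{eq:Phi} is at most
$(1-\lambda)(v+a^2)+\lambda\sigma^2$. Hence
\begin{align}
n\,\Phi(a,v,\sigma^2)\ge S_n^2\int_0^1
\frac{\lambda\,\dd\lambda}{(1-\lambda)V_n+\lambda B_n}
=\frac{S_n^2}{2B_n\,\nu(V_n/B_n)}.
\end{align}
Theorem~\ref{thm:main}, with $m=0$ and $\tau=x^2/(2n)$, gives \eqref{eq:sn}.
Jensen's inequality in \eqref{eq:nu} gives $\nu(t)\le(t+2)/3$, and
\eqref{eq:sn3} follows.

For Item~b), let $m=0$, $\sigma=1$ and $\Psi(a,v):=a^2/\bigl(2N(v+a^2)\bigr)$.
The assumption, used with $x=\sqrt{2n\tau}$, implies \eqref{eq:Psi}. By
Theorem~\ref{thm:opt}, $\Psi(a,v)\le\Phi(a,v,1)$ for all $a>0$ and $v\ge0$.
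Divide by $a^2$ and let $a\downarrow0$. The left side tends to $1/(2N(v))$ by
continuity, and the right side tends to $1/(2\nu(v))$ by monotone convergence.
Thus $N(v)\ge\nu(v)$.

For Item~c), the value $\beta=\frac13$ is admissible by \eqref{eq:sn3}.
Conversely, if $\beta$ is admissible, then Item~b) gives
$\beta t+1-\beta\ge\nu(t)$ for all $t\ge0$. Equality holds at $t=1$, so
$\beta=\nu'(1)=\int_0^12\lambda(1-\lambda)\,\dd\lambda=\frac13$.

\end{document}
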